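# How Much Stronger Than Regular Expressions Are Neuromata?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuromaton is a recurrent network of binary threshold neurons that reads one input bit per step. Šíma and Wiedermann showed that converting a neuromaton to a regular expression may require exponential length. We study the exact cost of this conversion for $n$ neurons. If every non-input neuron has at most $D$ outgoing connections, where $D\ge4$ is fixed, the worst-case length is proved to be $2^{\Theta(2^n/\log n)}$. The lower bound is attained by an explicit network with weights $0,\pm1$. For unrestricted connections and weights, length $2^{O(2^n/\log\log n)}$ is shown to suffice. Hence neuromata never reach the length $2^{\Theta(2^n)}$ required by general automata with $2^n$ states. The upper bounds follow from a separator theorem for the state graphs of threshold networks. The same theorem implies that any one-to-one neural encoding of a large $m$-state expander automaton needs $(1+c)\log_2 m$ neurons, where $c>0$ depends only on the expansion. Finally, Hopfield neuromata, whose weights are symmetric, are shown to require length $2^{\Omega(2^n/n^8)}$ in the worst case.

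## 1 Introduction

Finite recurrent neural networks and regular expressions describe the same languages, but not with the same economy. Šíma and Wiedermann [19] compared the two formalisms. They converted any expression of length $n$ to a neural acceptor, called a neuromaton, with $O(n)$ neurons, and they proved this size optimal. In the opposite direction they exhibited neuromata with $O(n)$ neurons that need expressions of length $\Omega(2^n)$ [19, Theorem 5]. We ask how far this second result can be improved.

Let $R(n)$ be the worst-case length of a shortest regular expression for an $n$-neuron neuromaton. Such a network has $2^n$ states, so $\log R(n)=O(2^n)$ by the classical conversion [16]. For general automata this conversion is optimal up to a constant in the exponent. This was proved by Ehrenfeucht and Zeiger [5] for growing alphabets and by Gruber and Holzer [8] for the binary alphabet. It is also known that complementing a regular expression can increase its length doubly exponentially [6, 8, 9]. A neuromaton is complemented at no cost, so the bound of [9] and the linear construction of [19] together give
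$$2^{cn}\le\log R(n)\le O(2^n)$$
for some $c>0$ and all large $n$. We know of no sharper earlier estimates; see [10] for a survey of such conversions. General simulations of automata by networks [1, 11] do not close this gap, since they spend $m^{\Theta(1)}$ neurons on $m$ states.

In the present paper we prove
$$\Omega\!\left(\frac{2^n}{\log n}\right)\le\log R(n)\le O\!\left(\frac{2^n}{\log\log n}\right),$$
and we show that the left-hand side is the exact order for every fixed fan-out $D\ge4$. For unrestricted fan-out the gap between the two denominators remains open. The upper bound depends on the neurons being threshold functions. With arbitrary Boolean functions in their place, the answer would be $\Theta(2^n)$ by [8].

Sections 2 and 3 introduce the notation and the known results that we use. In section 4 we show that, outside a small set of exceptional states, a threshold network maps nearby states to nearby states, whatever its weights and its input. The near future of the network is thus almost independent of what it reads. This yields small separators in the state graph, and hence the upper bounds. It also shows that expander automata cannot be encoded one-to-one without a constant fraction of redundant neurons.

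In section 5 we construct the network for the lower bound. Each wasted neuron costs a factor of two in the exponent, so only $O(1)$ neurons may serve as workspace. We therefore move the data around a cycle of reversible majority gates. In section 6 a different construction gives $\log R_H(n)=\Omega(2^n/n^8)$, where $R_H$ is the analogue of $R$ for symmetric weights.

## 2 Regular Languages

We recall the connection between regular expressions and the connectivity of automata. All languages are over $\{0,1\}$, and $\log$ denotes the binary logarithm. Regular expressions use union, concatenation and iteration. An expression $\alpha$ has length $|\alpha|$ and denotes the language $[\alpha]$.

**Definition 1** *The* star height *$\mathrm{sh}(L)$ is the least nesting depth of iterations in an expression for $L$. The* cycle rank *$\mathrm{cr}(G)$ of a digraph is $0$ if $G$ is acyclic. It is $1+\min_v\mathrm{cr}(G-v)$ if $G$ is strongly connected and has an edge. Otherwise it is the maximum cycle rank of a strong component of $G$.*

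We apply graph notions to automata through their transition graphs. Deterministic automata may be partial.

**Definition 2** *A deterministic automaton is* bideterministic *if it has one accepting state and no state is entered by two transitions with the same letter.*

We use the following three results, which are also stated in [7, 10].

**Theorem 1**

(i) (Eggan [4]) *$\mathrm{sh}(L)$ is the least cycle rank of a nondeterministic automaton for $L$, with empty transitions allowed.*

(ii) (McNaughton [15]) *If $L$ is recognized by a strongly connected bideterministic automaton $\mathcal A$, then $\mathrm{sh}(L)=\mathrm{cr}(\mathcal A)$.*

(iii) (Gruber, Holzer [8]) *Every regular expression $\alpha$ satisfies $\mathrm{sh}([\alpha])\le3\log(|\alpha|+1)+1$.*

The next two lemmas are variants of standard arguments [5, 7, 8].

**Lemma 1** *Let $G$ be a digraph with $m$ vertices.*

(i) *For every set $U$ of at least two vertices there is a set $X$ with $|X|\le\mathrm{cr}(G)$ such that each strong component of $G-X$ contains at most half of $U$.*

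(ii) *Suppose that all in-degrees are at most $2$, that $|X|\le m/4$, and that each strong component of $G-X$ has at most $m/2$ vertices. Then some set $Y$ with $m/4\le|Y|\le3m/4$ is left by at most $2|X|$ edges.*

**Proof:** (i) While some component contains more than half of $U$, delete from it a vertex that lowers its cycle rank. The next such component lies inside the previous one, so there are at most $\mathrm{cr}(G)$ deletions.

(ii) List the components of $G-X$ so that edges between different components point backwards. Let $Y$ be the union of the shortest initial segment with at least $m/4$ vertices. Then $|Y|\le3m/4$, and all edges leaving $Y$ end in $X$. □

**Definition 3** *A digraph is* $k$-separable *if one can delete at most $k$ vertices so that every remaining strong component has at most $k$ vertices.*

**Lemma 2** *The language of a $k$-separable deterministic automaton with $m\ge2$ states has a regular expression of length $2^{O(k+\log^2m)}$.*

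**Proof:** Let $X$ be the deleted set. In the recurrence $\alpha'_{pq}=\alpha_{pq}+\alpha_{pv}\alpha_{vv}^\star\alpha_{vq}$ of [16], admitting one more interior vertex $v$ multiplies the maximum length by at most a constant. Thus the walks between two given vertices inside one component of $G-X$ are described in length $2^{O(k)}$.

Order the components topologically and halve the list recursively. A walk within an interval of this list either stays in one half or uses exactly one edge from the first half to the second. Taking the union over this edge multiplies the length by $O(m)$ at each of the $O(\log m)$ levels. This describes the walks in $G-X$ in length $2^{O(k+\log^2m)}$.

A union over first and last edges, at the cost of a factor $O(m^2)$, describes the walks with arbitrary given ends and no interior vertex in $X$. Finally, admit the vertices of $X$ one at a time and take the union over the accepting states. □

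## 3 Neuromata

We use the model of [19] in vector notation. The input neuron is not counted, which does not affect any asymptotic statement.

**Definition 4** *An $n$-neuron* neuromaton *consists of a weight matrix $W\in\mathbb Z^{n\times n}$, input weights $b\in\mathbb Z^n$, thresholds $h\in\mathbb Z^n$, an initial state in $\{0,1\}^n$, and an output neuron $out$ with $b_{out}=0$. A letter $a\in\{0,1\}$ changes the state $x$ to $F_a(x)\in\{0,1\}^n$, where*
$$F_a(x)_i=1\iff(Wx+ab)_i\ge h_i.$$
*A word is* accepted *if it leads to a state $x$ with $F_0(x)_{out}=1$, that is, if the output neuron fires one step after the word is read. The* state graph *has the vertex set $\{0,1\}^n$ and the edges $x\to F_0(x)$ and $x\to F_1(x)$.*

**Definition 5** *The* fan-out *of a neuromaton is the largest number of nonzero entries in a column of $W$. A* Hopfield neuromaton *is one with symmetric $W$.*

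A bound on the fan-out restricts neither the fan-in, nor the connections of the input neuron, nor the magnitude of the weights.

**Definition 6** *$R(n)$ is the least number such that the language of every $n$-neuron neuromaton has a regular expression of at most this length. $R_D(n)$ and $R_H(n)$ are defined in the same way for fan-out at most $D$ and for Hopfield neuromata, respectively.*

The witness in [19, Theorem 5] is a finite language. For a finite language the useful states form an acyclic graph, and Lemma 2 gives an expression of length $2^{O(n^2)}$. Our witnesses must therefore be infinite languages.

## 4 Upper Bound

In this section we prove that every large induced subgraph of a state graph has a small separator. We first show that two computations from the same state diverge slowly unless they visit an exceptional state. Then we show that slow divergence forces a separator.

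Let $d(x,y)$ be the Hamming distance of $x$ and $y$ divided by $n$. The first lemma is related in spirit to Peres's bound on the noise sensitivity of a threshold function [17]. Here, however, the perturbation is adversarial and may depend on the state.

**Lemma 3** *Consider any $n$-neuron neuromaton. For states $x,x'$ and letters $a,a'$ write $y=F_a(x)$ and $y'=F_{a'}(x')$.*

(i) *For each $0<\delta\le1$ there is a set $B$ of at most $6e^{-2\sqrt\delta\,n}2^n$ states such that $d(x,x')\le\delta$ and $y,y'\notin B$ imply $d(y,y')\le3\delta^{1/4}$.*

(ii) *If the fan-out is at most $D$, then for each $\varepsilon>0$ there is a set $B$ of at most $2e^{-2\varepsilon n}2^n$ states such that $y,y'\notin B$ implies $d(y,y')\le2D\,d(x,x')+2\sqrt\varepsilon$.*

**Proof:** For $\sigma\in\{-1,0,1\}^n$ and $\beta>0$ put
$$B(\sigma,\beta)=\Big\{y\in\{0,1\}^n:\ \Big|\sum_i\sigma_i\big(y_i-\tfrac12\big)\Big|>\beta n/2\Big\}.$$
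By Hoeffding's inequality this set has at most $2e^{-\beta^2n/2}2^n$ elements. Any two states $y,y'$ outside it satisfy $|\sigma\cdot(y'-y)|\le\beta n$.

(i) Let $\Delta=x'-x$, and let $\sigma$ be the vector of signs of $W\Delta+(a'-a)b$. The state of a neuron can change only in the direction in which its weighted input changes. Hence $y_i'-y_i\in\{0,\sigma_i\}$ for all $i$, and
$$n\,d(y,y')=\sigma\cdot(y'-y).\tag{1}$$

The vector $\sigma$ depends only on $\Delta$ and $a'-a$, so there are few possibilities for it. Let $|\Delta|$ be the number of nonzero entries of $\Delta$. The sum of $\delta^{|\Delta|}$ over $\{-1,0,1\}^n$ equals $(1+2\delta)^n$. Therefore the number of vectors with $|\Delta|\le\delta n$ is at most
$$\delta^{-\delta n}(1+2\delta)^n\le e^{\delta n(2+\ln(1/\delta))}\le e^{2\sqrt\delta\,n},$$
where the last step uses $1+\ln t\le t$ for $t=\delta^{-1/2}$.

Let $B$ be the union of the sets $B(\sigma,3\delta^{1/4})$ over the at most $3e^{2\sqrt\delta\,n}$ resulting sign vectors. Then $|B|\le6e^{-2.5\sqrt\delta\,n}2^n$, and (1) gives the assertion.

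(ii) Take $B=B(\operatorname{sgn}b,2\sqrt\varepsilon)$ and $\sigma=(a'-a)\operatorname{sgn}b$. If $(W\Delta)_i=0$, then $|y_i'-y_i|=\sigma_i(y_i'-y_i)$. There are at most $Dn\,d(x,x')$ other coordinates, and in each of them the two sides differ by at most $2$. Summing over $i$ completes the proof. □

In the next lemma each vertex forecasts a few random coordinates of its successors. We cut the cycles at local minima of these forecasts. The selection rule, including the separate treatment of periodic factors, is adapted from the string synchronizing sets of Kempa and Kociumaka [13].

**Lemma 4** *Let $T$ be an integer with $1\le T\le n$, and let $A\subseteq\{0,1\}^n$ have at least $2^{0.9n}$ elements. Let $G$ be a digraph of out-degree at most $2$ on a subset of $A$. Suppose that any two walks of the same length $t\le T$ from a common vertex end at distance $d$ at most $T^{-3}$. Then $G$ is $O(|A|/T)$-separable, with an absolute implied constant.*

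**Proof:** We may assume that $T$ exceeds a suitable absolute constant. Vertices on no cycle are singleton components and can be ignored. For every other vertex $x$ choose an out-neighbor $s(x)$ that also lies on a cycle.

Choose coordinates $j_1,\dots,j_T$ independently and uniformly at random. The *label* of $x\in A$ is $\lambda(x)=(x_{j_1},\dots,x_{j_T})$. The *forecast* of a vertex $x$ is the word
$$\lambda(x)\,\lambda(s(x))\cdots\lambda(s^{T-1}(x))$$
over the alphabet of labels. Put $q=\lfloor T/5\rfloor$. A *key* is a word of $3q$ labels, and it is *repetitive* if it has a period at most $q$. The keys of $x$ are the factors of length $3q$ of its forecast that start at positions $0,\dots,2q$. The one at position $q$ is its *middle key*. Independently of the coordinates, choose a uniformly random linear order on all keys.

We delete the vertices $x$ of the following three kinds.

1. There are an edge $x\to y$ and $0\le t\le T-2$ with $\lambda(s^t(y))\ne\lambda(s^{t+1}(x))$.

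   The two compared states are ends of walks of length $t+1$ from $x$. Their labels differ with probability at most $T\cdot T^{-3}$. So $x$ is of this kind with probability at most $2/T$.

2. More than $|A|/T^2$ elements of $A$ have the label $\lambda(x)$.

   At most $2^{0.82n}$ states lie within distance $1/4$ of $x$. Any other state has the label $\lambda(x)$ with probability at most $(3/4)^T$. The expected number of elements of $A$ with this label is thus at most $(2^{-0.08n}+(3/4)^T)|A|\le|A|/T^3$. By Markov's inequality $x$ is of this kind with probability at most $1/T$.

3. The vertex $x$ has at least $q$ distinct non-repetitive keys, and its middle key is the least of its non-repetitive keys.

   This has probability at most $1/q$.

Fix the random choices so that $O(|A|/T)$ vertices are deleted. Consider a remaining strong component with more than one vertex. Take a closed walk through all its vertices and repeat it to obtain a sequence $(x_i)_{i\in\mathbb Z}$. Put $u_i=\lambda(x_i)$ and $\kappa_i=u_i\cdots u_{i+3q-1}$. No $x_i$ is of the first kind, so induction on $t$ gives $\lambda(s^t(x_i))=u_{i+t}$ for $t<T$. Thus the keys of $x_i$ are $\kappa_i,\dots,\kappa_{i+2q}$.

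We need the following fact.

$(*)$ *Let $i<i'\le i+q$, and let $\kappa_i$ and $\kappa_{i'}$ have periods $p\le q$ and $p'\le q$, respectively. Then $u_i\cdots u_{i'+3q-1}$ has period $p$.*

Indeed, for $i+3q\le j<i'+3q$ we have $j-p-p'\ge i'$. Induction on $j$ then gives $u_j=u_{j-p'}=u_{j-p'-p}=u_{j-p}$.

Suppose that some key of the walk is non-repetitive, and let $\kappa_i$ be the least such key. By $(*)$, two repetitive keys on opposite sides of position $i$ are more than $q$ positions apart. Hence $i$ belongs to a run of $q$ consecutive positions with non-repetitive keys. These keys are distinct, since two equal keys at most $q$ positions apart are repetitive. Therefore $x_{i-q}$ is of the third kind, a contradiction.

Consequently all keys of the walk are repetitive. By $(*)$, a period $p\le q$ of $\kappa_i$ is also a period of $\kappa_{i+1}$. So at most $q$ different labels occur in the component. None of its vertices is of the second kind, and it has at most $q|A|/T^2\le|A|/T$ vertices. □

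Now we combine the two lemmas into the separator theorem.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $n^{-1/2}\le\varepsilon\le1/10$, and let $A$ be a set of at least $2^{(1-\varepsilon)n}$ states of an $n$-neuron neuromaton. Then the subgraph of the state graph induced by $A$ is $k$-separable for*
$$k=\frac{C|A|}{\log\log(1/\varepsilon)}.$$
*If the fan-out is at most $D$, where $D\ge2$, the same holds for $k=C|A|\log D/\log(1/\varepsilon)$.*

**Proof:** Put $\Lambda=\log(1/\varepsilon)$. Let $T=\lfloor\frac14\log\Lambda\rfloor$ for the first assertion and $T=\lfloor\Lambda/(4\log(2D))\rfloor$ for the second. In both cases $T\le\log n$. We may assume that $T$ is large, since otherwise $k\ge|A|$ for a suitable $C$.

In the first case let $\delta_t=5\varepsilon^{2/4^t}$ for $0\le t\le T$. Since $4^T\le\sqrt\Lambda$, we have
$$\varepsilon^2\le\delta_t\le5\cdot2^{-2\sqrt\Lambda}\le T^{-3}.$$
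Moreover $3\delta_t^{1/4}\le\delta_{t+1}$ for $t<T$. Let $B$ be the union of the sets given by Lemma 3(i) for $\delta_0,\dots,\delta_{T-1}$. By induction, two walks of length $t\le T$ that start at the same vertex and avoid $B$ end within distance $\delta_t$.

In the second case take $B$ from Lemma 3(ii). By induction, two such walks end within distance
$$2\sqrt\varepsilon\sum_{j<t}(2D)^j\le2\sqrt\varepsilon\,(2D)^T\le2\varepsilon^{1/4}\le T^{-3}.$$

In both cases
$$|B|\le6Te^{-2\varepsilon n}2^n\le6T\,2^{-\sqrt n}|A|\le|A|/T.$$
Delete the vertices of $B$ and apply Lemma 4 to the graph induced by $A\setminus B$. □

**Theorem 3** *$\log R(n)=O(2^n/\log\log n)$. For $D\ge2$, $\log R_D(n)=O(2^n\log D/\log n)$.*

**Proof:** Apply Theorem 2 with $A=\{0,1\}^n$ and $\varepsilon=n^{-1/2}$, and then Lemma 2. □

Theorem 2 also restricts the encoding of automata by networks. An $m$-state automaton is a *$\gamma$-expander* if both letters permute its states and every set $Y$ of at most $m/2$ states is left by at least $\gamma|Y|$ transitions. A *one-to-one encoding* is an injection $\iota$ from its states to the states of a neuromaton such that $F_a(\iota(p))=\iota(p')$ for every transition $p\xrightarrow{a}p'$.

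**Corollary 1** *For each $\gamma>0$ there is $c>0$ such that, for all sufficiently large $m$, every one-to-one encoding of an $m$-state $\gamma$-expander uses at least $(1+c)\log m$ neurons.*

**Proof:** Choose $\varepsilon\le1/10$ with $C/\log\log(1/\varepsilon)<\min(\gamma/8,1/4)$. For large $m$ we have $n\ge\log m\ge\varepsilon^{-2}$. If $m\ge2^{(1-\varepsilon)n}$, then Theorem 2 and Lemma 1(ii) give a set $Y$ with $m/4\le|Y|\le3m/4$ that is left by fewer than $\gamma m/4$ transitions. The letters are permutations, so equally many transitions leave the complement of $Y$. This contradicts expansion. Hence $\log m<(1-\varepsilon)n$, and we may take $c=\varepsilon$. □

Unlike the worst-case bounds in [1, 11], this applies to each individual expander, however simple its description. It makes no claim about simulations that represent one state of the automaton by several states of the network.

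## 5 Lower Bound

In this section we show that Theorem 3 is optimal for every fixed fan-out $D\ge4$. The network consists of $\Theta(\log n)$ registers which travel around a cycle of reversible layers. One input bit flips at most one wire, but the surrounding layers turn this flip into an operation on a whole register. In $O(\log n)$ steps the input can move all the registers independently along the edges of an expander.

We begin with the reversible gates. A bar denotes bitwise complement, and arithmetic on wires is over $\mathbb F_2$.

**Definition 7** *For $p\in\{0,1\}^3$, the* majority gate *$M_p$ is the permutation of $\{0,1\}^3$ that exchanges $p$ with $\bar p$ and fixes the other six vectors. A* layer *applies majority gates to disjoint triples of wires and copies all other wires.*

The first output of $M_{000}$ is the majority of $x_1,\bar x_2,\bar x_3$, and the other outputs are symmetric. The gate $M_p$ is obtained from $M_{000}$ by negating some inputs and the same outputs. Hence every output of a layer is a copy or a majority of three literals, which is a threshold function with weights $0,\pm1$. Each layer is an involution, and each wire feeds at most three of its outputs.

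**Lemma 5** *On four distinct wires $x,u,y,z$, the operation $x\leftarrow x+(u+y)(y+z)$ is a composition of five majority gates. The operation $x\leftarrow x+y+z$ is a composition of ten.*

**Proof:** For $v,v'\in\{0,1\}^4$ with $v'\ne v,\bar v$, let $\langle v,v'\rangle$ be the permutation that exchanges $v$ with $v'$ and $\bar v$ with $\bar v'$. If $v$ and $v'$ differ in exactly three positions, this is a majority gate on those positions.

Put $v_0=v$, $v_1=v+1011$, $v_2=v+0110$ and $v_3=v+1000$. Consecutive vectors differ in three positions, and no two of the four are equal or complementary. Therefore
$$\langle v_0,v_3\rangle=\langle v_2,v_3\rangle\langle v_1,v_2\rangle\langle v_0,v_1\rangle\langle v_1,v_2\rangle\langle v_2,v_3\rangle.$$
The left-hand side negates $x$ exactly when $(u,y,z)$ equals a prescribed pattern or its complement. The pattern $010$ adds $(u+y)(y+z)$ to $x$. The pattern $001$ adds $(u+y+1)(y+z)$. The two together add $y+z$. □

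**Definition 8** *Let $m$ be even. A* register *consists of three blocks $X_1,X_2,X_3\in\mathbb F_2^m$. Let $e_1,\dots,e_m$ be the unit vectors, and let $S$ be the linear shift with $Se_j=e_{j+1}$ for $j<m$ and $Se_m=0$. The set $\Gamma$ consists of the nine involutions*
$$X_a\leftarrow X_a+e_1,\qquad X_a\leftarrow X_a+X_b+X_c,\qquad X_a\leftarrow X_a+S(X_b+X_c),$$
*where $\{a,b,c\}=\{1,2,3\}$.*

The next lemma produces these maps from flips of single wires. It borrows wires of unknown content and restores them afterwards, a device familiar from reversible computation [3].

**Lemma 6** *Call a map $Q^{-1}\tau Q$ of a register* basic *if $\tau$ negates one wire and $Q$ is a composition of at most $10\lceil\log m\rceil+5$ layers. The three translations in $\Gamma$ are basic. Each of the other six maps in $\Gamma$ is a product of four basic maps.*

**Proof:** The first statement is immediate. For the second, we update the two halves of $X_a$ one after the other, using two basic maps for each. Let $I$ be the half to be updated, and let $U$ be the other half.

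First we show that the map $\theta$ that negates all wires of $U$ is basic. Group these wires into pairs $(u,u')$, leaving at most one unpaired. For all pairs in parallel perform $u'\leftarrow u'+u+y$. Each pair uses its own wire $y$ of $X_b$ and its own fourth wire from $X_c$. By Lemma 5 this takes ten layers. It is a linear map that sends the indicator vector of $U$ to the indicator vector of a set of $\lceil|U|/2\rceil$ wires. At most $\lceil\log m\rceil$ such rounds give a linear map $Q$ that sends it to the indicator of a single wire. If $\tau$ negates this wire, then $\theta=Q^{-1}\tau Q$.

For each wire $x\in I$, let $y,z$ be the wires of $X_b,X_c$ that are to be added to it; we skip $x$ if there are none. Assign distinct wires $u\in U$ to these $x$. The resulting quadruples are disjoint, so five layers perform all the operations $x\leftarrow x+(u+y)(y+z)$. Call this involution $V$. The map $V\theta V=(QV)^{-1}\tau(QV)$ is basic. It negates $U$ and adds
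$$(u+y)(y+z)+(u+1+y)(y+z)=y+z$$
to each $x$. Following it by $\theta$ restores $U$. □

Next we show that $\Gamma$ generates an expander. The construction is of Margulis type [14], and the proof follows the valuation argument for relative property (T) in [12, 18]. Expanders of a related kind with local neighbor functions were studied by Viola and Wigderson [20]. Norms below are $L^2$ norms for the uniform distribution.

**Lemma 7** *On real functions of a register define $Pf=\frac12f+\frac1{18}\sum_{g\in\Gamma}f\circ g$. The eigenvalues of $P$ on the functions of mean zero lie in $[0,1-\gamma_0]$, where $\gamma_0>0$ does not depend on $m$.*

**Proof:** Let $f$ have mean zero, and put $\eta=\max_{g\in\Gamma}\|f\circ g-f\|$. We prove that $\|f\|\le42\eta$.

Use the coordinates $Y_1=X_1+X_3$, $Y_2=X_2+X_3$ and $X_3$. Six maps of $\Gamma$ fix $X_3$. They add $e_1$, $Y_b$ or $SY_b$ to $Y_a$, where $\{a,b\}=\{1,2\}$. Expand
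$$f=\sum_{\xi_1,\xi_2\in\mathbb F_2^m}f_{\xi_1,\xi_2}(X_3)\,(-1)^{\xi_1\cdot Y_1+\xi_2\cdot Y_2}.$$
For a set $E$ of pairs $(\xi_1,\xi_2)$, let $\nu(E)$ be the norm of the corresponding part of the sum. Each of the four linear maps among the six permutes the pairs. If this permutation sends $E$ into $E'$, then $\nu(E)\le\nu(E')+\eta$.

Let $v(\xi)$ be the position of the first nonzero coordinate of $\xi$, with $v(0)=\infty$. Note that $v(S^{\mathsf T}\xi)=v(\xi)-1$ whenever $1<v(\xi)<\infty$. Let $E_1$ consist of the pairs with $v(\xi_1)=1$ or $v(\xi_2)=1$. Divide the remaining nonzero pairs into $E_<$, $E_=$ and $E_>$ by comparing $v(\xi_1)$ with $v(\xi_2)$.

The translation of $Y_a$ changes the sign of exactly the terms with $v(\xi_a)=1$, so $\nu(E_1)\le\eta$. By symmetry assume $\nu(E_>)\le\nu(E_<)$, and write $\alpha=\nu(E_<)$ and $\beta=\nu(E_=)$.

- The map $(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2+\xi_1)$ sends $E_<$ into $E_=$. Hence $\alpha\le\beta+\eta$.
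- The map $(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2+S^{\mathsf T}\xi_1)$ sends $E_<\cup E_=$ into $E_>\cup E_1$. Hence $\sqrt{\alpha^2+\beta^2}\le\alpha+2\eta$.

It follows that $\beta^2\le4\beta\eta+8\eta^2$, so $\beta\le6\eta$ and $\alpha\le7\eta$. Let $\Pi_a$ denote conditional expectation given $X_a$. Adding the four parts, we obtain $\|f-\Pi_3f\|\le21\eta$. By the symmetry of the blocks, $\|f-\Pi_1f\|\le21\eta$ too. Since $X_1$ and $X_3$ are independent, $\Pi_1\Pi_3f=0$. Thus
$$\|f\|\le\|f-\Pi_1f\|+\|\Pi_1(f-\Pi_3f)\|\le42\eta.$$

The maps in $\Gamma$ are involutions, so $P$ is symmetric and positive semidefinite. Finally,
$$\langle f,f-Pf\rangle=\frac1{36}\sum_{g\in\Gamma}\|f\circ g-f\|^2\ge\frac{\|f\|^2}{36\cdot42^2}.\qquad\square$$

Now we can assemble the network.

**Theorem 4** *For every sufficiently large $n$ there is an $n$-neuron neuromaton with weights $0,\pm1$ and fan-out at most $4$ whose language has star height $\Omega(2^n/\log n)$. Every regular expression for this language has length $2^{\Omega(2^n/\log n)}$.*

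**Proof:** We define an automaton $\mathcal A$, implement it by a neuromaton, and bound its cycle rank.

*Parameters.* Let $\ell$ be the least integer that is at least $27(20\lceil\log n\rceil+11)$ and is not divisible by $29$. Let $m$ be the largest even integer with $3m\ell\le n-88$. Choose $\rho\in\{n-86-3m\ell,\ n-87-3m\ell\}$ not divisible by $29$. Then $1\le\rho\le7\ell$.

Lemma 6 provides $27$ basic maps $\theta_j=Q_j^{-1}\tau_jQ_j$. List them so that the factors of each $g\in\Gamma$ are consecutive and in their order of application. We form a sequence of layers $C_1,\dots,C_\ell$ as follows. For $j=1,\dots,27$ take the layers of $Q_j$, then an identity layer called *port $j$*, and then the layers of $Q_j$ in reverse order. Fill the rest of the sequence with identity layers. The composition of all $\ell$ layers is the identity, and the composition up to port $j$ is $Q_j$.

*The automaton.* A state of $\mathcal A$ consists of a clock value in $\mathbb Z_{29}$, one register at each of $\ell$ cyclically ordered stations, and a ring of $\rho$ bits. The ring uses up the neurons left over by rounding. On a letter $a$ the following happens.

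1. For every $i$, the register at station $i-1$ passes through $C_i$ and moves to station $i$. The ring rotates by one position.
2. If $a=1$ and the clock shows $j\in\{1,\dots,27\}$, then $\tau_j$ is applied to the register that has just passed port $j$. If $a=1$ and the clock shows $28$, the first bit of the ring is negated.
3. The clock advances by one.

The all-zero state is the initial state and the only accepting state. Both letters permute the states, so $\mathcal A$ is bideterministic.

*The neuromaton.* The clock is a cycle of $29$ neurons $c_0,\dots,c_{28}$, exactly one of which is active. Each of the $3m\ell+\rho$ data bits is a neuron computing a copy or a majority, except for the $28$ bits that can be negated in step 2. Such a bit has the new value $z\oplus(a\wedge c_j)$, where $z$ is an old data bit. We represent it by three neurons computing
$$z\wedge\bar c_j,\qquad z\wedge c_j\wedge\bar a,\qquad\bar z\wedge c_j\wedge a.$$
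These conjunctions are mutually exclusive, and the bit is their integer sum. A neuron that reads the bit therefore gives the same weight to all three. The output neuron fires if $c_0$ is active and no data neuron is active.

All weights are $0$ or $\pm1$. A data neuron feeds at most three data neurons and the output. A clock neuron feeds its successor and at most three further neurons. There are $3m\ell+\rho+56+29+1\in\{n-1,n\}$ neurons, and we add an isolated one if necessary. This neuromaton recognizes the language of $\mathcal A$.

*Control of the registers.* Let $\Omega$ be the set of states with clock value $0$. Then $|\Omega|\ge2^{n-87}$. Describe a register with content $z$ at station $i$ by its *normal form* $(C_i\cdots C_1)^{-1}z$. Step 1 does not change normal forms, and a negation at port $j$ applies $\theta_j$ to the normal form.

Put $H=29\cdot7\ell$. Each word $u$ of length $H$ induces a permutation $\pi_u$ of $\Omega$. The permutation $\pi_0$ induced by $0^H$ only rotates the ring. Since $\gcd(29,\ell)=1$, each register passes each port $j$ at some step at which the clock shows $j$. A letter $1$ at this step affects nothing else. Similarly, $\gcd(29,\rho)=1$ and $29\rho\le H$, so each bit of the ring can be negated separately.

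Call a permutation of $\Omega$ *elementary* if it applies a single $\theta_j$ to the normal forms of some set of registers, or adds a fixed vector to the ring. We have shown that every elementary permutation equals $\pi_0^{-1}\pi_u$ for some $u$.

Let $\psi$ be the following random permutation of $\Omega$. Independently for each register, it does nothing with probability $1/2$ and otherwise applies a uniform element of $\Gamma$ to the normal form. It also adds an independent uniform vector to the ring. Every outcome of $\psi$ is a product of $28$ elementary permutations. The averaging operator of $\psi$ is the tensor product of $\ell$ copies of $P$ and of the uniform average over the ring. By Lemma 7 its eigenvalues on functions of mean zero are at most $1-\gamma_0$. Hence every set $Y_0\subseteq\Omega$ of density $p$ satisfies
$$\mathbb E\,|\psi(Y_0)\setminus Y_0|\ge\gamma_0\,p(1-p)\,|\Omega|.\tag{2}$$

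*The cycle rank.* Let $Y$ be a set of states of $\mathcal A$ that is left by $e$ transitions. Let $Y_t$ be its part with clock value $t$, and let $p=|Y_0|/|\Omega|$. Read a word $u$ of length $H$ from all states of $Y_0$. These computations never merge, so at most $e$ of them leave $Y$ in any one step. Thus $|\pi_u(Y_0)\setminus Y_0|\le He$. The quantity $|\pi(Y_0)\setminus Y_0|$ is subadditive under composition of permutations $\pi$ and is unchanged by inversion. So (2) gives
$$\gamma_0\,p(1-p)\,|\Omega|\le56He.\tag{3}$$
By following the letter $0$ around the clock, we also see that any two of the numbers $|Y_t|$ differ by at most $e$.

If $e=0$, it follows that $Y$ is empty or contains all states. Hence $\mathcal A$ is strongly connected. If $Y$ contains between a quarter and three quarters of all states, then either $e\ge|\Omega|/8$ or $1/8\le p\le7/8$. By (3), in both cases $e$ is at least a positive constant times $2^n/\log n$. Lemma 1, with $U$ the set of all states, gives the same order of lower bound for $\mathrm{cr}(\mathcal A)$. Parts (ii) and (iii) of Theorem 1 complete the proof. □

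Theorems 3 and 4 together give our main result.

**Corollary 2** *For every fixed $D\ge4$ we have $R_D(n)=2^{\Theta(2^n/\log n)}$. Without a bound on the fan-out,*
$$2^{\Omega(2^n/\log n)}\le R(n)\le2^{O(2^n/\log\log n)}.$$

By Theorem 1(iii), for every fixed fan-out $D\ge4$ the largest star height attained with $n$ neurons is also $\Theta(2^n/\log n)$.

## 6 Hopfield Neuromata

The clock of section 5 cannot be built with symmetric weights, since under a constant input a symmetric network eventually has period at most two [19, proof of Theorem 8]. In this section we show that symmetry nevertheless costs at most a polynomial factor in the exponent. The network is a memory whose cells are set and reset by commands in the input. It checks that every command actually changes the memory. Hypercube-like witnesses, and encodings of walks that preserve bideterminism, are familiar from [7, 8, 9].

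**Theorem 5** *For every sufficiently large $n$ there is an $n$-neuron Hopfield neuromaton whose language has star height $\Omega(2^n/n^8)$. Hence $R_H(n)=2^{\Omega(2^n/n^8)}$.*

**Proof:** Let $k=\lceil\log n\rceil$, and let $m=2r+1$ be the largest odd number not exceeding $n-4k-8$. Choose distinct words $u_1,\dots,u_m\in\{01,10\}^k$. Define the *commands*
$$c_i=0001\,u_i\,u_i^{R}\,10\quad(\text{set cell }i),\qquad\bar c_i\quad(\text{reset cell }i),$$
where $u^R$ is the reversal of $u$. Let $K=\{c_i\bar c_j\mid1\le i,j\le m\}^\star$. In a word of $K$, the factor $000$ occurs exactly at the beginnings of set commands. The factor $111$ occurs exactly at the beginnings of reset commands.

*The network.* It has four parts.

1. A shift register holds the last $w=4k+5$ letters, which is one fewer than the length of a command. Initially it holds an alternating word ending in $1$.
2. There are $m$ cells $z_i$, of which the first $r$ are initially active. Let $A_i$ be the number of positions at which the shift register agrees with the first $w$ letters of $c_i$. The new value of $z_i$ is $1$ iff $A_i+(w-1)z_i\ge w$. Thus the cell is set if $A_i=w$, reset if $A_i=0$, and unchanged otherwise.
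3. Two error neurons are initially passive and stay active once they fire. One fires if the last three letters are $111$ and at most $r$ cells are active. The other fires if they are $000$ and more than $r$ cells are active. Each is a threshold function, with large weights on the three letters and a still larger self-loop.
4. The output neuron fires if the cells have their initial values and both error neurons are passive.

These are $m+w+3\le n$ neurons, and we add isolated ones to reach $n$. Let $L$ be the recognized language.

Apart from self-loops the network is acyclic, so the scaling technique used in [19, section 9] makes it symmetric. First double all weights and replace each threshold $h$ by $2h-1$. Every weighted input now differs from its threshold by at least $1$. Then process the neurons in reverse topological order. Multiply the threshold and all incoming weights of a neuron, including its self-loop, by an integer exceeding the total absolute weight of its connections to later neurons. Adding the reverse of every connection between distinct non-input neurons now changes no neuron's behavior. Hence a Hopfield neuromaton with $n$ neurons recognizes $L$.

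*The language.* Let $\mathcal M$ be the graph whose vertices are the subsets of $\{1,\dots,m\}$ of size $r$ or $r+1$. Two sets are adjacent if one is obtained from the other by adding an element. The vertex set $U$ of $\mathcal M$ has at least $2^m/(m+1)$ elements.

On a word of $K$, each command takes effect when its last letter is read, and the cells change at no other time. If every command changes its cell, no error neuron fires. Otherwise consider the first command that fails to do so. It leaves a wrong number of active cells. This is detected at the beginning of the next command or, if there is none, by the output neuron. So $L\cap K$ consists exactly of the encodings of the closed walks in $\mathcal M$ from the vertex $\{1,\dots,r\}$.

Replace each directed edge of $\mathcal M$ by a path labeled with its command. Call the first $2k+4$ letters of a command its head and the rest its tail. Merge the heads of the paths leaving a common vertex into a prefix tree. Merge the tails of the paths entering a common vertex into a suffix tree. The head alone determines the command, and so does the tail. Therefore we obtain a strongly connected bideterministic automaton $\mathcal B$ for $L\cap K$.

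*The star height.* Apply Lemma 1(i) to $\mathcal B$ and $U$ to obtain a set $X$. Assign each state of $\mathcal B$ to the root of a tree that contains it. Let $X'\subseteq U$ be the image of $X$. If two adjacent vertices of $\mathcal M$ lie outside $X'$, then both paths between them avoid $X$. Hence every component of $\mathcal M-X'$ has at most $|U|/2$ vertices.

We use the standard path argument for vertex-transitive graphs (cf. [2]). The graph $\mathcal M$ is vertex-transitive and has diameter $m$. Choose two vertices independently and uniformly, and then a uniform shortest path between them. This path meets $X'$ with probability at least $1/2$. By transitivity it contains any given vertex with probability at most $(m+1)/|U|$. Therefore
$$\mathrm{sh}(L\cap K)=\mathrm{cr}(\mathcal B)\ge|X'|\ge\frac{2^m}{2(m+1)^2}.$$

The language $K$ has a deterministic automaton with $s=O(n\log n)$ states. By Theorem 1(i), some automaton for $L$ has cycle rank $\mathrm{sh}(L)$. The product of the two has cycle rank at most $s\cdot\mathrm{sh}(L)$. This follows by induction on the rank: every strong component of the product projects into a strong component of the automaton for $L$, and deleting one state of the latter corresponds to deleting $s$ states of the product. Hence $\mathrm{sh}(L\cap K)\le s\cdot\mathrm{sh}(L)$.

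Since $2^m=\Omega(2^n/n^4)$, we conclude that $\mathrm{sh}(L)=\Omega(2^n/(n^7\log n))$. The bound on $R_H(n)$ follows from Theorem 1(iii). □

## 7 Conclusions

We have determined the cost of converting neuromata of any fixed fan-out $D\ge4$ to regular expressions, up to a constant factor in the exponent. It is $2^{\Theta(2^n/\log n)}$, and unit weights already attain it. Unrestricted neuromata and Hopfield neuromata both satisfy $\log\log R=n-O(\log n)$.

The upper bounds rest on a property of threshold networks that counting states does not reveal. A network that uses nearly all of its memory cannot quickly send its computations far apart, and so its state graph cannot be an expander.

Two questions remain open. For unrestricted fan-out, we do not know where the order of $2^n/\log R(n)$ lies between $\log\log n$ and $\log n$. For Hopfield neuromata, we do not know whether a polynomial loss in the exponent is necessary.

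## References

[1] Alon, N., Dewdney, A. K., Ott, T. J. 1991. Efficient Simulation of Finite Automata by Neural Nets. Journal of the ACM, 38, 495–514.

[2] Babai, L., Szegedy, M. 1992. Local Expansion of Symmetrical Graphs. Combinatorics, Probability and Computing, 1, 1–11.

[3] Barenco, A., et al. 1995. Elementary Gates for Quantum Computation. Physical Review A, 52, 3457–3467.

[4] Eggan, L. C. 1963. Transition Graphs and the Star-Height of Regular Events. Michigan Mathematical Journal, 10, 385–397.

[5] Ehrenfeucht, A., Zeiger, P. 1976. Complexity Measures for Regular Expressions. Journal of Computer and System Sciences, 12, 134–146.

[6] Gelade, W., Neven, F. 2012. Succinctness of the Complement and Intersection of Regular Expressions. ACM Transactions on Computational Logic, 13.

[7] Gruber, H. 2011. Digraph Complexity Measures and Applications in Formal Language Theory. arXiv:1111.5357.

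[8] Gruber, H., Holzer, M. 2008. Finite Automata, Digraph Connectivity, and Regular Expression Size. Proceedings of ICALP 2008, LNCS 5126, 39–50.

[9] Gruber, H., Holzer, M. 2009. Tight Bounds on the Descriptional Complexity of Regular Expressions. Proceedings of DLT 2009, LNCS 5583, 276–287.

[10] Gruber, H., Holzer, M. 2014. From Finite Automata to Regular Expressions and Back — A Summary on Descriptional Complexity. arXiv:1405.5594.

[11] Indyk, P. 1995. Optimal Simulation of Automata by Neural Nets. Proceedings of STACS'95, LNCS 900, 337–348.

[12] Kassabov, M. 2007. Universal Lattices and Unbounded Rank Expanders. Inventiones Mathematicae, 170, 297–326.

[13] Kempa, D., Kociumaka, T. 2019. String Synchronizing Sets: Sublinear-Time BWT Construction and Optimal LCE Data Structure. Proceedings of STOC 2019, 756–767.

[14] Margulis, G. A. 1973. Explicit Constructions of Concentrators. Problemy Peredachi Informatsii, 9, 71–80.

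[15] McNaughton, R. 1967. The Loop Complexity of Pure-Group Events. Information and Control, 11, 167–176.

[16] McNaughton, R., Yamada, H. 1960. Regular Expressions and State Graphs for Automata. IRE Transactions on Electronic Computers, EC-9, 39–47.

[17] Peres, Y. 2004. Noise Stability of Weighted Majority. arXiv:math/0412377.

[18] Shalom, Y. 1999. Bounded Generation and Kazhdan's Property (T). Publications Mathématiques de l'IHÉS, 90, 145–168.

[19] Šíma, J., Wiedermann, J. 1998. Theory of Neuromata. Journal of the ACM, 45, 155–178.

[20] Viola, E., Wigderson, A. 2018. Local Expanders. Computational Complexity, 27, 225–244.
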